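\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of an Unknown Center in Testing Angular Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angular symmetry about a specified center can be tested exactly. We determine what is lost when the center is unknown, for absolutely continuous distributions in dimension $d\ge2$ and for all tests, randomized or not. If the center lies in a known set $M$, a test from $n$ observations with constant null rejection probability and non-constant power exists if and only if $n$ hyperplanes cover $M$. For an unrestricted center, every exact test is therefore trivial. We then consider tests whose rejection probability is within $\eps$ of the nominal level on the whole null hypothesis, and bound their power at every alternative. For small $\delta$ and $\eps$, the sample size they need to detect a deficit $\delta$ in maximal halfspace depth is of exact order $\{d+\log(1/\eps)\}/\delta^2$. In fixed dimension it is of exact order $\{1+\log(1/\eps)/\log(1/\delta)\}/\delta^2$ if the alternatives have Lipschitz projection densities that are bounded below at their medians. In particular, a chi-square limit that is uniform over the null hypothesis rules out the root-$n$ minimax rate over unrestricted alternatives, which conservative tests attain.

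\vskip.2cm
\noindent{\bf Keywords:} Angular symmetry, Completeness, Halfspace depth, Minimax rate, Similar test, Wilks' theorem
\end{abstract}

\section{Introduction}

Many nonparametric methods for location rest on a symmetry assumption. In order of increasing generality, the classical multivariate notions are spherical, elliptical, central and angular symmetry (\cite{Serfling}). This paper concerns the last one (\cite{Liu}), which is the natural assumption for multivariate sign tests and depth-based medians (\cite{ZS}). Let $X$ have an absolutely continuous distribution $F$ on $\R^d$, $d\ge2$, and write $U_\mu=(X-\mu)/\|X-\mu\|$. The hypothesis is
\begin{equation}\label{H0}
H_0:\ U_\mu\stackrel{D}{=}-U_\mu\quad\text{for some }\mu\in\R^d .
\end{equation}
Departures from $H_0$ have a standard affine invariant measure.

\begin{definition}[Depth deficit]
The depth deficit of a distribution $F$ on $\R^d$ is
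\[
D(F)=\inf_{\mu\in\R^d}\ \sup_{\|u\|=1}\Big\{P_F(u^TX<u^T\mu)-\tfrac12\Big\}.
\]
\end{definition}

For absolutely continuous $F$, this is $1/2$ minus the maximal halfspace depth, and it vanishes exactly when $H_0$ holds (\cite{RS,DGC}).

With a specified center, calibration is not an obstacle. The tests of \cite{Hodges,Ajne} are distribution-free in the plane, and random sign changes give exact tests in any dimension; see \cite{HS} for recent distribution-free tests of the stronger symmetries. There is also an unbiased estimating equation. By a result of Sz\'ekely and M\'ori (\cite{SM}), $F$ is angularly symmetric about $\mu$ if and only if
\begin{equation}\label{SMid}
\E\big[\|U_\mu+U_\mu'\|-\|U_\mu-U_\mu'\|\big]=0,
\end{equation}
where $U_\mu'$ is an independent copy. Sang and Dang (\cite{SD}) used this identity, with $X-\mu$ in place of $U_\mu$, to build a jackknife empirical likelihood test of central symmetry with a $\chi_1^2$ limit. They left the unknown center open and suggested profiling it out.

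Their question leads to a more basic one: can any identity, or any statistic with a known null distribution, survive the removal of the center? For the first three symmetries some do. Each implies that $X_1+X_2-2X_3$ is symmetric about the origin, the fact behind the triples test (\cite{RFPW}), and pairwise differences give exact tests of spherical symmetry (\cite{BG}). For \eqref{H0}, the closest work is that of Dutta, Ghosh and Chaudhuri (\cite{DGC}), who proposed a test based on the maximal sample depth. We know of no earlier result on how accurately tests of \eqref{H0} can be calibrated, or on their optimal power.

We prove three theorems. First, if the center lies in a set $M$, then a nonzero identity of degree $n$, or a nontrivial exact test from $n$ observations, exists if and only if $n$ hyperplanes cover $M$. Hence \eqref{SMid} has no center-free substitute of any degree, and angular symmetry is the only one of the four notions without a nontrivial exact test. Second, this failure is stable. An explicit inequality, free of the dimension, bounds the power at each alternative in terms of the worst calibration error under $H_0$. Third, we find the order of the optimal sample size for a prescribed small calibration error, both for arbitrary alternatives and, in fixed dimension, for regular ones.

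The first theorem asserts completeness of the order statistic. This is classical for unrestricted models (\cite{Halmos,BBB}) and also holds for certain parametric ones (\cite{Mattner}). Hoeffding (\cite{Hoeffding}) showed that finitely many known moment constraints destroy it. Here there are infinitely many bounded constraints, and a $d$-dimensional nuisance parameter restores it. The phenomenon differs from that of Bahadur and Savage (\cite{BS}), since conservative tests of \eqref{H0} have root-$n$ power. Obstructions to similar inference for non-smooth or degenerate parameters appear in \cite{Andrews,HP,BN}. One of our lower bounds follows \cite{Andrews,HP} in continuing a power function beyond a flat piece of the null hypothesis. Complex interpolation inequalities were used for related statistical extrapolation problems in \cite{PSW}.

Section 2 treats exact and nearly exact tests. Section 3 gives the optimal sample sizes and tests that attain them. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

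\section{Methodology}

Let $\cP$ be the class of absolutely continuous distributions on $\R^d$, $d\ge2$. For a nonempty set $M\subset\R^d$, let $\cA(M)$ consist of those $F\in\cP$ that are angularly symmetric about some $\mu\in M$, and put $\cA=\cA(\R^d)$. The observations $X_1,\dots,X_n$ are i.i.d.\ from $F$. A test is a measurable function $\psi:(\R^d)^n\to[0,1]$, and its power function is $\pi_\psi(F)=\E_F\psi$. A level $\alpha\in(0,1)$ is fixed throughout.

A very small part of the null hypothesis suffices to exclude exact tests. Let $\phi$ be the $N(0,I_d)$ density and fix any $\eta\in(0,1)$. Let $\cN(M)\subset\cA(M)$ consist of the distributions with a density
\[
\phi(x-\mu)\{1+\kappa(x)\},\qquad \mu\in M,\quad \kappa\in C_c^\infty(\R^d),\quad \sup|\kappa|\le\eta,
\]
under which $U_\mu$ is uniform on the sphere.

\begin{theorem}\label{thm:exact}
For every nonempty $M\subset\R^d$ and every $n\ge1$, the following are equivalent.
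\begin{itemize}
\item[(a)] $M$ is contained in a union of $n$ affine hyperplanes.
\item[(b)] Some test satisfies $\pi_\psi=\alpha$ on $\cA(M)$ and $\pi_\psi(F)\ne\alpha$ for some $F\in\cP$.
\item[(c)] Some permutation-symmetric kernel $h$, not almost everywhere zero, is integrable with $\E_Fh(X_1,\dots,X_n)=0$ for all $F\in\cN(M)$.
\end{itemize}
In particular, if $M$ has an interior point, then every test with $\pi_\psi=\alpha$ on $\cA(M)$ has $\pi_\psi=\alpha$ on all of $\cP$.
\end{theorem}

The proof turns the identity in (c) into a system of differential equations with constant coefficients. The characteristic variety of this system describes the hyperplane covers of $M$.

\begin{remark}
If the center is known to lie on the grid $\{1,\dots,q\}^d$, a nontrivial exact test exists precisely when $n\ge q$. If $M$ has an interior point, exact tests are trivial for every null hypothesis that contains $\cN(M)$. This includes the models with uniform directions and with elliptical directions (\cite{Randles}) that are used for multivariate sign tests.
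\end{remark}

From now on the center is unrestricted. The \emph{calibration error} of a test is
\[
\eps(\psi)=\sup_{F\in\cA}|\pi_\psi(F)-\alpha| .
\]
If $\psi$ rejects when a statistic exceeds $\chi^2_{1,1-\alpha}$, then $\eps(\psi)$ is at most the largest Kolmogorov distance between its null distributions and $\chi^2_1$.

For $F\in\cP$ and $\mu\in\R^d$, let $r$ be the density of $U_\mu$ with respect to surface measure $\sigma$. With $0/0=0$, define
\[
\tau=\frac12\int|r(u)-r(-u)|\,d\sigma(u),\qquad
\Delta^2=\frac12\int\frac{\{r(u)-r(-u)\}^2}{r(u)+r(-u)}\,d\sigma(u).
\]
These are the total variation distance and the squared Le Cam distance between the laws of $U_\mu$ and $-U_\mu$. They satisfy $\tau^2\le\Delta^2\le\tau$.

\begin{theorem}\label{thm:stable}
Let $0<\eps\le1$, and let $\psi$ be a test from $n$ observations with $\eps(\psi)\le\eps$. For every $F\in\cP$ and every $\mu\in\R^d$ with $\Delta>0$,
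\[
|\pi_\psi(F)-\alpha|\le\exp\Big\{5n\Delta^2-\frac{\log(1/\eps)}{2\log(22\,\tau/\Delta^2)}\Big\}.
\]
\end{theorem}

The idea is to balance the directions of $F$ by a small cluster around a slightly random center. When the cluster is spread over many scales, the sample carries almost no information about the direction of its innermost point.

Since the bound holds at each alternative, it also limits tests designed for a single one.

\begin{corollary}\label{cor:poly}
Let $K>0$, $0<c<1$ and $n\ge2$. Suppose that $|\pi_\psi(F)-\alpha|\ge c$ for one $F\in\cP$ within Hellinger distance $K/\sqrt n$ of a member of $\cA$. Then $\eps(\psi)\ge n^{-C}$, where $C$ depends only on $K$ and $c$.
\end{corollary}

\section{Sample Size Studies}

Fix a target power $\beta\in(\alpha,1)$. For $\mathcal C\subset\cP$, let $N(\delta,\eps;\mathcal C)$ be the least $n$ for which some test has
\[
\eps(\psi)\le\eps\qquad\text{and}\qquad \pi_\psi(F)\ge\beta\ \text{ for all }F\in\mathcal C\text{ with }D(F)\ge\delta .
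\]
The class $\mathcal C$ restricts only the alternatives. For a fixed $L\ge3$, let $\cR$ be the class of $F\in\cP$ that satisfy the following conditions for every unit vector $u$.
\begin{itemize}
\item \textbf{C1.} $u^TX$ has a density $g_u$ that is $L$-Lipschitz on $\R$.
\item \textbf{C2.} $g_u(m(u))\ge1/L$, where $m(u)$ is a median of $u^TX$.
\end{itemize}
These conditions make the medians unique, and they hold for $N(0,I_d)$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

\begin{theorem}\label{thm:rate}
For all sufficiently small $\delta>0$ and $\eps>0$,
\begin{align}
N(\delta,\eps;\cP)&\asymp\frac{d+\log(1/\eps)}{\delta^2},\label{rate1}\\
N(\delta,\eps;\cR)&\asymp\frac1{\delta^2}\Big\{1+\frac{\log(1/\eps)}{\log(1/\delta)}\Big\}.\label{rate2}
\end{align}
The constants and the smallness thresholds depend only on $(\alpha,\beta)$ in \eqref{rate1}, and only on $(\alpha,\beta,d,L)$ in \eqref{rate2}. No relation between $\delta$ and $\eps$ is required.
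\end{theorem}

By \eqref{rate2}, any polynomial accuracy is compatible with root-$n$ power against regular alternatives, and no faster accuracy is. Against arbitrary alternatives, even a slowly vanishing error is too much to ask.

\begin{corollary}\label{cor:wilks}
Let $\psi_n$ be tests from $n$ observations with $\eps(\psi_n)\to0$, as is the case when they are calibrated by a Wilks theorem that holds uniformly on $\cA$. For every $K>0$ there are $F_n\in\cP$ with $D(F_n)\ge K/\sqrt n$ for large $n$ and $\pi_{\psi_n}(F_n)\to\alpha$.
\end{corollary}

In contrast, let $\hat F_n$ be the empirical distribution. By Lemma \ref{lem:vc} below, rejecting when $D(\hat F_n)>C\sqrt{d/n}$, for a suitable constant $C$, gives a conservative test with power at least $\beta$ whenever $D(F)\ge 3C\sqrt{d/n}$.

The rate \eqref{rate1} is attained by rejecting when $D(\hat F_n)>\delta/2$, and rejecting with probability $\alpha$ otherwise. The rate \eqref{rate2} needs a finer construction. Under $H_0$ the projection medians $u^T\mu$ are linear in $u$, so a contrast of them eliminates the center. We estimate such a contrast after checking from the data that the bias is small.

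Divide $3k$ observations into three parts of size $k$, and put $c=\lceil k/2\rceil$ and $J=\lceil k^{3/5}\rceil$.
\begin{description}
\item[Contrast:] Let $\hat m(u)$ be the $c$-th order statistic of the $u^TX_i$ in the first part. Minimize $\sum_{j=0}^d\lambda_j\hat m(u_j)$ over unit vectors $u_0,\dots,u_d$ and probability vectors $\lambda$ with $\sum_j\lambda_ju_j=0$. The objective is continuous on a compact set, so a measurable minimizer exists.
\item[Check:] For each $j$, let $Y_{(1)}\le\dots\le Y_{(k)}$ be the ordered $u_j^TX_i$ in the second part, and put $t_j=Y_{(c)}$. Direction $j$ \emph{passes} if some $w\in[0,L]$ satisfies
\begin{equation}\label{gate}
\max_{|i-c|\le J}\big|Y_{(i)}-t_j-w(i-c)/k\big|\le k^{-3/5}.
\end{equation}
Let $w_j$ be the least such $w$.
\item[Sign:] If all directions pass, let $\hat G_j$ be the empirical distribution function of the $u_j^TX_i$ in the third part, and set
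\[
T=-\sqrt k\,\sum_{j=0}^d\lambda_j\Big[t_j-w_j\big\{\hat G_j(t_j)-\tfrac12\big\}\Big].
\]
Otherwise set $T=0$. Let $S=1$ with probability $\Phi(T)$ and $S=-1$ otherwise, where $\Phi$ is the standard normal distribution function.
\end{description}
The final test combines independent copies of $S$ so that the low powers of $\E S$ cancel. It is given in \eqref{ampl}.

\section{Conclusion}

For absolutely continuous distributions, angular symmetry about an unknown center admits no nonzero unbiased identity and no nontrivial exact test. Approximate calibration is possible, and Theorem \ref{thm:rate} gives the order of its cost. The lower bounds apply to every method, including profiled empirical likelihood and resampling.

The lower bounds for $\eps>0$ use null densities with no common upper bound. They concern calibration on the whole null hypothesis, and do not exclude a Wilks theorem that holds pointwise or on a smoothness class. The tests of Section 3 are randomized and serve to identify the optimal rates; their constants have not been tuned, and we report no simulations. The results do not decide the question of \cite{SD} for central symmetry, whose null hypothesis is smaller.

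\section{Appendix}

The letter $C$ denotes positive constants that may change from line to line. The first two lemmas are standard.

\begin{lemma}\label{lem:two}
Let $f$ be a polynomial, $x_0\in\R$, $l>0$, $0<u<v$ and $0<A_0\le A_1$. Suppose that $|f|\le A_0$ on $[x_0-l,x_0+l]$ and $|f|\le A_1$ on the complex disc $|z-x_0|\le l\cosh v$. Then $|f(x)|\le A_0^{1-u/v}A_1^{u/v}$ for all real $x$ with $|x-x_0|\le l\cosh u$.
\end{lemma}
\begin{proof}
Apply Hadamard's three-circles theorem to $\zeta\mapsto f(x_0+l(\zeta+\zeta^{-1})/2)$ on $1\le|\zeta|\le e^v$.
\end{proof}

\begin{lemma}[see \cite{DL}]\label{lem:vc}
There is an absolute constant $C$ such that, for every $F$ and $0<\gamma<1$, with probability at least $1-\gamma$,
\[
\sup_H|\hat F_n(H)-F(H)|\le C\sqrt{\{d+\log(1/\gamma)\}/n},
\]
where $H$ ranges over all halfspaces.
\end{lemma}

This supremum bounds $|D(\hat F_n)-D(F)|$. We use two further elementary facts.

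First, if three open halfspaces have empty intersection and each has $F$-probability at least $1/2+\delta$, then $D(F)\ge\delta$. Indeed, any $\mu$ lies outside one of them, say $\{u^Tx<t\}$, and then $t\le u^T\mu$.

Second, if $Q$ is a probability measure and $a$ is real with $\int a\,dQ=0$, the Cauchy--Schwarz inequality gives, for complex $s$,
\begin{equation}\label{growth}
\Big(\int|1+sa|\,dQ\Big)^n\le\exp\Big(\frac n2|s|^2\int a^2dQ\Big).
\end{equation}

For the next lemma, let $Q$ be a probability measure on the unit sphere with density $q$ with respect to $\sigma$. Let $K(u,\cdot)$ be a measurable family of absolutely continuous distributions on $(0,\infty)$. For a bounded complex function $w$ on the sphere, let $F[w]$ be the image of $w(u)Q(du)K(u,d\rho)$ under $(u,\rho)\mapsto\rho u$. For $B\ge1$, define $G_B[w]$ in the same way, with $K(u,\cdot)$ replaced by the law of $e^{-V}$, where $V$ is uniform on $[B,2B]$. Both are absolutely continuous complex measures of total variation $\int|w|\,dQ$. Given a test $\psi$, and $m$ uniform on the ball $\{\|m\|\le1/B\}$, put
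\[
P_B(w)=\E_m\int\{\psi(x_1+m,\dots,x_n+m)-\alpha\}\ d\big(F[1-w]+G_B[w]\big)^{\otimes n}.
\]

\begin{lemma}\label{lem:hide}
If $\int w\,dQ=0$, then $P_B(w)\to\int(\psi-\alpha)\,dF[1-w]^{\otimes n}$ as $B\to\infty$.
\end{lemma}
\begin{proof}
Expand the product into $2^n$ terms. All factors have total variation bounded in $B$, and translation is continuous in $L^1$. So we may remove the shift $m$ from the coordinates that carry $F[1-w]$, at a cost $o(1)$. The term without a factor $G_B[w]$ then gives the stated limit. It remains to show, for each $k\ge1$, that the complex measure of $(y_1+m,\dots,y_k+m)$ tends to zero in total variation when the $y_i=\rho_iu_i$ carry $G_B[w]^{\otimes k}$.

Split according to the smallest radius. By symmetry it suffices to treat the part where this is $\rho_1$. Given $(\rho_1,u_1)$, the variables $(m,y_2,\dots,y_k)$ carry a product measure $\Lambda_{\rho_1}$ that does not depend on $u_1$. Its first factor is uniform on the ball, and each other factor has density
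\[
B^{-1}(wq)(y/\|y\|)\,\|y\|^{-d}\,1\{\rho_1<\|y\|\le e^{-B}\}.
\]
We claim that translating any factor by a vector of length $\rho_1$ changes it by $o(1)$ in total variation, uniformly in $\rho_1\in[e^{-2B},e^{-B}]$. For the first factor this holds because $B\rho_1\to0$.

For the other factors, split the support into the shells $\rho_1e^j<\|y\|\le\rho_1e^{j+1}$, $0\le j\le B$, of which at most one is incomplete. Let $\omega$ be the $L^1$ modulus of continuity of
\[
(wq)(y/\|y\|)\,\|y\|^{-d}\,1\{1<\|y\|\le e\}.
\]
By scaling, the change is at most
\[
B^{-1}\Big\{\sum_{0\le j\le B}\omega(e^{-j})+2\int|w|\,dQ\Big\},
\]
which tends to zero because $\omega(e^{-j})\to0$. This proves the claim.

Hence, given $(\rho_1,u_1)$, the measure of $(m+y_1,\ y_2-y_1,\dots,y_k-y_1)$ is uniformly within $o(1)$ of $\Lambda_{\rho_1}$. Integrating $\Lambda_{\rho_1}$ against $w(u_1)Q(du_1)$ gives zero. Since $(y_1+m,\dots,y_k+m)$ is a function of this vector, the lemma follows.
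\end{proof}

\begin{lemma}\label{lem:sign}
There are $A\ge1$ and $\delta_0>0$, depending only on $d$ and $L$, with the following property. If $\delta\le\delta_0$ and $k=\lceil A\delta^{-2}\rceil$, the statistic $S$ of Section 3 satisfies $|\E_FS|\le\delta^{1/8}$ for all $F\in\cA$, and $\E_FS\ge3/4$ for all $F\in\cR$ with $D(F)\ge\delta$.
\end{lemma}
\begin{proof}
Constants depend only on $d$ and $L$. Let $F\in\cP$ and condition on the first part. Let $G_j$ be the distribution function of $u_j^TX$, and let $m_j$ be any of its medians. For fixed $j$, the variables $V_i=G_j(Y_{(i)})$ are uniform order statistics. Let $E_j$ be the event
\[
V_{c-J}<\tfrac12<V_{c+J},\qquad \max_{|i-c|\le J}|V_i-V_c-(i-c)/k|\le k^{-2/3}.
\]
The first requirement fails with probability $O(k^{-1/5})$ by Chebyshev's inequality. For the second, represent $V_i$ as $Z_i/Z_{k+1}$, where the $Z_i$ are partial sums of independent standard exponential variables. By the inequalities of Kolmogorov and Chebyshev, outside an event of probability $O(k^{-1/15})$,
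\[
\max_{|i-c|\le J}|Z_i-Z_c-(i-c)|\le k^{1/3}/4,\qquad |Z_{k+1}-k|\le k^{2/3}.
\]
These bounds imply the second requirement for large $k$. Thus $E=\bigcap_jE_j$ has probability $1-O(k^{-1/15})$.

Suppose that $E_j$ occurs and direction $j$ passes. Then $Y_{(i)}\le m_j\le Y_{(i+1)}$ for some $c-J\le i<c+J$, and so $V_i\le1/2\le V_{i+1}$. By \eqref{gate} and the definition of $E_j$,
\[
m_j-t_j=w_j(i-c)/k+O(k^{-3/5}),\qquad \tfrac12-G_j(t_j)=(i-c)/k+O(k^{-2/3}).
\]
Therefore $t_j-w_j\{G_j(t_j)-1/2\}=m_j+O(k^{-3/5})$. If $E$ occurs and all directions pass, it follows that
\begin{equation}\label{Texp}
T=-\sqrt k\sum_j\lambda_jm_j+O(k^{-1/10})+k^{-1/2}\sum_{i=1}^k\xi_i ,
\end{equation}
where, given the first two parts, the $\xi_i$ are i.i.d., centered and bounded by $L$.

\emph{Null distributions.} If $F\in\cA$ has center $\mu$, take $m_j=u_j^T\mu$. The first term of \eqref{Texp} vanishes. The function $2\Phi-1$ is odd and has bounded derivatives. Replacing the $\xi_i$ one at a time by normal variables of the same variance changes the conditional mean of $2\Phi(T)-1$ by $O(k^{-1/2})$, and after the replacement this mean is $O(k^{-1/10})$. If some direction fails, $S$ has conditional mean zero. Hence $|\E_FS|\le Ck^{-1/15}\le C\delta^{2/15}\le\delta^{1/8}$ for small $\delta$.

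\emph{Regular alternatives.} Let $F\in\cR$ with $D(F)\ge\delta$, and let $G_u$ be the distribution function of $u^TX$. By \textbf{C1} and \textbf{C2}, whenever $p=G_u(t)-1/2$ satisfies $|p|<1/(4L^3)$,
\begin{equation}\label{quant}
|t-m(u)|\le2L|p|,\qquad \big|t-m(u)-p/g_u(m(u))\big|\le2L^4p^2 .
\end{equation}
On $E_j$ we have $|V_i-1/2|=O(k^{-2/5})$ for $|i-c|\le J$. With $w=1/g_{u_j}(m_j)$, the left side of \eqref{gate} is then $O(k^{-2/3})$. So for large $k$ all directions pass on $E$.

An $L$-Lipschitz probability density is bounded by $\sqrt L$. Put $\delta'=\delta/(2\sqrt L)$. Since $D(F)\ge\delta$, the halfspaces $\{\mu:u^T\mu\le m(u)+\delta'\}$, $\|u\|=1$, have empty intersection. Those with $u=\pm e_i$ cut out a compact box, so by compactness and Helly's theorem some $d+1$ of them have empty intersection. Farkas' lemma then gives an admissible contrast with $\sum_j\lambda_jm(u_j)<-\delta'$.

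By Lemma \ref{lem:vc} and \eqref{quant}, $\sup_u|\hat m(u)-m(u)|\le C/\sqrt k$ with probability at least $0.99$. For large $A$ this bound is at most $\delta'/4$, and then the selected contrast has $\sum_j\lambda_jm_j\le-\delta'/2$. The first term of \eqref{Texp} is thus at least $\sqrt A/(4\sqrt L)$, while the last has variance at most $L^2$. Taking $A$ large and then $\delta_0$ small gives $P_F(S=1)\ge7/8$.
\end{proof}

\begin{lemma}\label{lem:amp}
There is an integer $C_0$, depending only on $\alpha$ and $\beta$, with the following property. For each integer $K\ge1$ there is a test $\psi$ based on $C_0K$ i.i.d.\ signs with mean $x$ such that $|\E\psi-\alpha|\le2(16|x|)^K$ if $|x|\le1/32$, and $\E\psi\ge\beta$ if $x\ge3/4$.
\end{lemma}
\begin{proof}
Let $\nu=C_0K$, let $\bar S$ be the average of the signs $S_1,\dots,S_\nu$, and write
\[
g(x)=P_x(\bar S\ge\tfrac12)=\sum_{s\in\{\pm1\}^\nu:\ \bar s\ge1/2}\ \prod_{i}\frac{1+s_ix}2=\sum_jg_jx^j .
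\]
For complex $|x|\le1/16$, Hoeffding's inequality gives $|g(x)|\le(1+|x|)^\nu g(0)\le e^{-\nu/16}$. Cauchy's estimate yields $|g_j|\le16^je^{-\nu/16}$. Put $\gamma=\min\{\alpha,(1-\beta)/3\}$, and choose $C_0$ so that $16^Ke^{-\nu/16}\le\gamma$ and $e^{-\nu/32}\le\gamma$ for all $K\ge1$. Then $\sum_{j<K}|g_j|\le\gamma$, so
\begin{equation}\label{ampl}
\psi=\alpha+(1-\alpha-\gamma)\Big[1\{\bar S\ge\tfrac12\}-\sum_{j=0}^{K-1}g_j\,S_1\cdots S_j\Big]
\end{equation}
takes values in $[0,1]$. Since $\E(S_1\cdots S_j)=x^j$, we have $|\E\psi-\alpha|\le\sum_{j\ge K}(16|x|)^j$, which gives the first claim. If $x\ge3/4$, then $g(x)\ge1-e^{-\nu/32}\ge1-\gamma$, and hence $\E\psi\ge1-3\gamma\ge\beta$.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem \ref{thm:exact}}

(a)$\Rightarrow$(b). Let the hyperplanes be $\{\ell_i=0\}$ with $\ell_i$ affine, and set
\[
\psi=\alpha+\min(\alpha,1-\alpha)\prod_{i=1}^n\operatorname{sign}\ell_i(X_i).
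\]
If $F$ is angularly symmetric about $\mu\in M$, then $\ell_i(\mu)=0$ for some $i$, and that factor has mean zero. If $F$ is uniform on a ball that meets none of the hyperplanes, then $\pi_\psi(F)\ne\alpha$.

(b)$\Rightarrow$(c). Average $\psi-\alpha$ over the permutations of its arguments.

(c)$\Rightarrow$(a). Suppose that $n$ hyperplanes cannot cover $M$. We show by induction on $k\le n$ that a symmetric kernel $h$ of degree $k$ with mean zero on $\cN(M)$ vanishes almost everywhere. The case $k=0$ is trivial, so let $k\ge1$. The kernel is locally integrable, and derivatives below are in the sense of distributions.

\emph{Step 1: a differential equation for each center.} Fix $\mu\in M$ and $g_1,\dots,g_k\in C_c^\infty(\R^d)$, and put $w_i=\operatorname{div}\{(x-\mu)g_i\}$. For every unit vector $u$,
\[
\int_0^\infty w_i(\mu+\rho u)\rho^{d-1}d\rho=\int_0^\infty\frac{\partial}{\partial\rho}\{\rho^dg_i(\mu+\rho u)\}\,d\rho=0 .
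\]
So $\phi(\cdot-\mu)+\sum_is_iw_i$ is the density of a member of $\cN(M)$ for all small $s_1,\dots,s_k$. The mean of $h$ is a polynomial in the $s_i$ that vanishes near zero. Its coefficient of $s_1\cdots s_k$ is $k!\int h\prod_iw_i(x_i)\,dx$. Products of test functions span a dense set of test functions, and hence
\begin{equation}\label{pde1}
\prod_{i=1}^k\{(x_i-\mu)^T\nabla_{x_i}\}\,h=0,\qquad\mu\in M.
\end{equation}

\emph{Step 2: constant coefficients.} For $y_i=(z_i,t_i)\in\R^d\times(0,\infty)$, define
\[
H(y_1,\dots,y_k)=h(z_1/t_1,\dots,z_k/t_k),
\]
and put $\tilde\mu=(\mu,1)$. In the coordinates $(x,t)=(z/t,t)$, the vector field $\tilde\mu^T\nabla_y$ becomes $-t^{-1}(x-\mu)^T\nabla_x+\partial_t$, and $H$ does not depend on the $t_i$. So \eqref{pde1} gives
\begin{equation}\label{pde2}
\prod_{i=1}^k(\tilde\mu^T\nabla_{y_i})\,H=0,\qquad\mu\in M.
\end{equation}

\emph{Step 3: the Nullstellensatz.} Let $I$ be the ideal generated by the polynomials $\prod_i\tilde\mu^T\xi_i$, $\mu\in M$, in the variables $\xi_1,\dots,\xi_k\in\mathbb C^{d+1}$. Suppose that they have a common zero with all $\xi_i\ne0$, and let $\zeta_i$ be a nonzero real or imaginary part of $\xi_i$. The sets $\{\mu:\tilde\mu^T\zeta_i=0\}$ then cover $M$, and each is a hyperplane or empty. This contradicts the assumption.

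Hence every monomial $\xi_{1,j_1}\cdots\xi_{k,j_k}$ vanishes on the zero set of $I$. By Hilbert's Nullstellensatz, $I$ contains the $K$-th power of the ideal generated by these monomials, for some $K\ge1$. Together with \eqref{pde2}, this shows that
\begin{equation}\label{pde3}
\partial_{y_1}^{a_1}\cdots\partial_{y_k}^{a_k}H=0\qquad\text{whenever }|a_1|=\dots=|a_k|=K.
\end{equation}

\emph{Step 4: homogeneity.} Let $\mathcal E_i=y_i^T\nabla_{y_i}$ and $H'=\partial_{y_{1,j_1}}\cdots\partial_{y_{k,j_k}}H$. Since $\mathcal E_iH=0$, we have $\mathcal E_iH'=-H'$. Euler's operator satisfies
\[
\sum_{|b|=K-1}\frac{(K-1)!}{b!}\,y_i^b\,\partial_{y_i}^b=\prod_{j=0}^{K-2}(\mathcal E_i-j).
\]
Apply the product over $i$ of these operators to $H'$. The left side gives zero by \eqref{pde3}, and the right side gives $\{(-1)^{K-1}(K-1)!\}^kH'$. Thus $H'=0$, and so $\partial_{x_{1,j_1}}\cdots\partial_{x_{k,j_k}}h=0$ for all $j_1,\dots,j_k\le d$.

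\emph{Step 5: reducing the degree.} A function in $C_c^\infty(\R^d)$ with integral zero is the divergence of a $C_c^\infty$ vector field. By Step 4, $\int h\prod_iw_i(x_i)\,dx=0$ for any such functions $w_1,\dots,w_k$. Fix a probability density $q\in C_c^\infty(\R^d)$, and let $h_j$ be $h$ with its last $k-j$ arguments integrated against $q$. Taking $w_i=g_i-q\int g_i$ for arbitrary test functions $g_i$ yields
\[
\sum_{A\subset\{1,\dots,k\}}(-1)^{k-|A|}h_{|A|}(x_A)=0\quad\text{almost everywhere.}
\]
Consequently $h(x)=\sum_{i=1}^kh^*(x_{-i})$, where $x_{-i}$ omits $x_i$ and
\[
h^*(x_1,\dots,x_{k-1})=\sum_{A\subset\{1,\dots,k-1\}}\frac{(-1)^{k-1-|A|}}{k-|A|}\,h_{|A|}(x_A).
\]
The kernel $h^*$ is symmetric. It is integrable under each $F\in\cN(M)$, because $q$ is at most a constant multiple of the density of $F$. Since $k\,\E_Fh^*=\E_Fh=0$, the induction hypothesis gives $h^*=0$, and hence $h=0$.

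The last assertion follows because finitely many hyperplanes cannot cover a ball. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:stable}}

By translation we may take $\mu=0$. Let $Q$ have density $\{r(u)+r(-u)\}/2$, and put
\[
a(u)=\frac{r(u)-r(-u)}{r(u)+r(-u)}.
\]
Then $|a|\le1$, $\int a\,dQ=0$, $\int|a|\,dQ=\tau$ and $\int a^2dQ=\Delta^2$. Let $K(u,\cdot)$ be the conditional law of $\|X\|$ given $U_0=u$, taken to be exponential where it is undefined. In the notation of Lemma \ref{lem:hide}, $F=F[1+a]$. We must bound $|p(1)|$, where $p$ is the polynomial
\[
p(s)=\int(\psi-\alpha)\,dF[1+sa]^{\otimes n}.
\]

If $0\le w\le1$, then $F[1-w]+G_B[w]$ is an absolutely continuous distribution whose direction from the origin has the symmetric law $Q$. All of its translates belong to $\cA$. Therefore
\begin{equation}\label{PB}
|P_B(w)|\le\eps\ \text{ if }0\le w\le1,\qquad |P_B(w)|\le\exp\Big(2n\int|w|\,dQ\Big)\ \text{ for all }w,
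\end{equation}
where the second bound follows from the total variation of the measure.

Put $l=\Delta^2/(4\tau)\le1/4$. Fix $s\in[-l,l]$ and consider the polynomial $f(z)=P_B(z|a|-sa)$. For $z\in[l,3l]$ we have $0\le z|a|-sa\le1$, so $|f(z)|\le\eps$. For complex $z$ with $|z-2l|\le7l$, \eqref{PB} gives $|f(z)|\le e^{20nl\tau}=e^{5n\Delta^2}$. Apply Lemma \ref{lem:two} with $x_0=2l$, $\cosh u=2$ and $v=2u$, so that $\cosh v=7$. It gives $|f(0)|\le\eps^{1/2}e^{5n\Delta^2}$. By Lemma \ref{lem:hide}, $f(0)=P_B(-sa)\to p(s)$ as $B\to\infty$. Hence
\[
|p(s)|\le\eps^{1/2}e^{5n\Delta^2},\qquad -l\le s\le l .
\]

Now apply Lemma \ref{lem:two} to $p$, with $x_0=0$, $u=\log(2/l)$ and $v=u+1$. Here $l\cosh u\ge1$ and $l\cosh v\le3$. By \eqref{growth}, $|p(s)|\le e^{5n\Delta^2}$ for complex $|s|\le3$. We obtain $|p(1)|\le\eps^{1/(2v)}e^{5n\Delta^2}$. Finally, $v=\log(8e\tau/\Delta^2)\le\log(22\tau/\Delta^2)$. \hfill$\Box$

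\medskip\noindent\textbf{Proof of Corollary \ref{cor:poly}}

We take the Hellinger distance to be the $L^2$ distance between square roots of densities. Let $\mu$ be the center of the given member of $\cA$. The quantity $\Delta$ is at most the Hellinger distance between the laws of $U_\mu$ and $-U_\mu$, so $\Delta\le2K/\sqrt n$ by the triangle inequality. The distribution $F[1]$ of the preceding proof is in $\cA$ and at total variation distance $\tau/2\le\Delta/2$ from $F$. Hence $c\le\eps(\psi)+n\Delta/2$, so either $\eps(\psi)\ge c/2$ or $\Delta\ge c/n$. In the second case $\tau/\Delta^2\le n/c$, and Theorem \ref{thm:stable} gives
\[
\log\{1/\eps(\psi)\}\le2\{20K^2+\log(1/c)\}\log(22n/c).
\]
Either case gives the claim. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:rate} and Corollary \ref{cor:wilks}}

We assume throughout that $\eps\le\min\{1-\beta,(\beta-\alpha)/2\}$.

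\emph{Upper bound in \eqref{rate1}.} If $n\ge C\{d+\log(1/\eps)\}/\delta^2$, Lemma \ref{lem:vc} gives $|D(\hat F_n)-D(F)|\le\delta/4$ with probability at least $1-\eps$. The test $\alpha+(1-\alpha)1\{D(\hat F_n)>\delta/2\}$ then has calibration error at most $\eps$, and power at least $1-\eps$ when $D(F)\ge\delta$.

\emph{Upper bound in \eqref{rate2}.} Apply Lemma \ref{lem:amp} to independent copies of the statistic in Lemma \ref{lem:sign}, with $K$ the least positive integer such that $2(16\delta^{1/8})^K\le\eps$. This uses $3kC_0K$ observations. For small $\delta$ we have $K\le C\{1+\log(1/\eps)/\log(1/\delta)\}$, as required.

\emph{The term $\log(1/\eps)$ in \eqref{rate1}.} Let $\eps(\psi)\le\eps$, $\delta\le0.03$ and $B\ge4$. For complex $s$, define a measure on $\R$ by
\[
\nu_s=(\tfrac12-2\delta-s)\,\mathrm{Unif}[-2,-1]+4\delta\,\mathrm{Unif}[-B^{-1},B^{-1}]+(\tfrac12-2\delta+s)\,\mathrm{Unif}[1,2].
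\]
Let $W=e^{-V}\Theta$, where $V$ is uniform on $[B,2B]$ and $\Theta$ is independent and uniform on the unit sphere of $\R^{d-1}$. Writing $\mathcal L$ for the law of a random vector, put
\[
F_s=\tfrac12N(0,I_d)+\tfrac12\,\nu_s\otimes\mathcal L(W).
\]
For real $|s|\le2\delta$, the distribution $\nu_s$ has the median $m_s=s/(2\delta B)$. With $Z\sim\nu_s$ independent of $W$, the distribution
\[
F_s'=\tfrac12N(m_se_1,I_d)+\tfrac12\,\mathcal L\big(Z,\ |Z-m_s|\,W\big)
\]
belongs to $\cA$. Indeed, the direction of its second component from $m_se_1$ is that of the symmetric vector $(\operatorname{sign}(Z-m_s),W)$.

For $t>0$, the total variation distance between $\mathcal L(tW)$ and $\mathcal L(W)$ is at most $|\log t|/B$. Also $\E\big|\log|Z-m_s|\big|\le\log B+C$. So the distance between $F_s$ and $F_s'$ tends to zero as $B\to\infty$, uniformly in $|s|\le2\delta$. For large $B$, the polynomial $f(s)=\int(\psi-\alpha)\,dF_s^{\otimes n}$ therefore satisfies $|f|\le2\eps$ on $[-2\delta,2\delta]$.

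Moreover $dF_s=(1+sa)\,dF_0$ with $|a|\le3$ and $\int a\,dF_0=0$, so \eqref{growth} gives $|f(s)|\le e^{9n|s|^2/2}$. Apply Lemma \ref{lem:two} with $x_0=0$, $l=2\delta$, $\cosh u=3$ and $v=2u$, so that $\cosh v=17$. This yields
\begin{equation}\label{flat}
|\pi_\psi(F_{6\delta})-\alpha|\le\sqrt{2\eps}\,\exp(2601\,n\delta^2).
\end{equation}

It remains to check that $D(F_{6\delta})\ge\delta$. The open halfspaces
\[
H_0=\{x_1<\tfrac12\},\qquad H_\pm=\{\pm x_2<(x_1-\tfrac12)/B\}
\]
have empty intersection. Since $\|W\|\le e^{-B}<1/(2B)$, both $H_+$ and $H_-$ contain $(Z,W)$ when $Z\ge1$. Thus, for large $B$,
\begin{align*}
F_{6\delta}(H_\pm)&\ge\tfrac12(\tfrac12-B^{-1})+\tfrac12(\tfrac12+4\delta)\ge\tfrac12+\delta,\\
F_{6\delta}(H_0)&=\tfrac12\Phi(\tfrac12)+\tfrac12(\tfrac12-4\delta)\ge\tfrac12+\delta .
\end{align*}
So $D(F_{6\delta})\ge\delta$. By \eqref{flat}, power $\beta$ requires $n\delta^2\ge C^{-1}\log(1/\eps)$ for small $\eps$. Taking $\delta=K/\sqrt n$ and $\eps=\eps(\psi_n)+1/n$ in \eqref{flat} proves Corollary \ref{cor:wilks}.

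\emph{The term $d$ in \eqref{rate1}.} We use the mixture method (\cite{IS}) with a hidden subspace, as in \cite{DKS}. Let
\[
b(x)=\chi(x_1^2+x_2^2)\operatorname{Re}(x_1+ix_2)^3,
\]
where $\chi\in C_c^\infty(0,\infty)$ is chosen so that $\int_{x_1>0}b\phi=1$. This is possible because $\int_{-\pi/2}^{\pi/2}\cos3\theta\,d\theta\ne0$. The function $b$ is odd, and $b$ and $\nabla b$ are bounded independently of $d$.

For small $\delta$, let $F^*$ have density $\phi(1+\delta b)$. It is invariant under rotation by $2\pi/3$ in the $(x_1,x_2)$-plane. The halfspace $\{x_1>0\}$ and its two rotations have empty intersection, and each has probability $1/2+\delta$. Hence $F^*$ and all its orthogonal images have depth deficit at least $\delta$.

Let $\bar P$ be the law of a sample from the image of $F^*$ under a Haar distributed orthogonal matrix $O$. A test with power $\beta$ and $\eps(\psi)\le(\beta-\alpha)/2$ forces the chi-square divergence of $\bar P$ from $N(0,I_d)^{\otimes n}$ to be at least $(\beta-\alpha)^2$. This divergence equals
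\[
\E\Big\{1+\delta^2\int b(x)b(Ox)\phi(x)\,dx\Big\}^n-1 .
\]
The function $b$ is orthogonal to all affine functions under $\phi$. By Mehler's formula, the integral is at most $C\rho^2$ in absolute value, where $\rho$ is the operator norm of the upper left $2\times2$ block of $O$. Now $\rho^2$ is at most the sum of the four squared entries of this block, and the even moments of each entry are at most those of $N(0,1/d)$. By H\"older's inequality, if $8Cn\delta^2<d$, the divergence is at most
\[
\E\exp(4Cn\delta^2O_{11}^2)-1\le(1-8Cn\delta^2/d)^{-1/2}-1 .
\]
It follows that $n\delta^2$ is at least a positive constant times $d$. This completes the proof of \eqref{rate1}.

\emph{Lower bound in \eqref{rate2}.} Let $\phi_1$ be the univariate standard normal density. Under $F^*$, the density of $u^TX$ is $\phi_1(t)\{1+\delta\,\E b(tu+Y)\}$, where $Y$ is standard normal on $u^\perp$. This density and its derivative are uniformly within $O(\delta)$ of $\phi_1$ and $\phi_1'$, and its median is $O(\delta)$. Since $\phi_1(0)>1/3$ and $|\phi_1'|<1/4$, the distribution $F^*$ and its orthogonal images belong to $\cR$ for small $\delta$. The preceding argument therefore shows that $n\delta^2$ is bounded below by a positive constant.

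For $F^*$ and $\mu=0$, the density of $U_0$ is proportional to $1+\delta\bar b(u)$, where $\bar b$ is odd, nonzero and free of $\delta$. So $\Delta=c_1\delta$ with $c_1>0$ depending only on $d$. Since $\tau/\Delta^2\le1/\Delta$, Theorem \ref{thm:stable} gives
\[
\frac{\log(1/\eps)}{2\log\{22/(c_1\delta)\}}\le5c_1^2\,n\delta^2+\log\frac1{\beta-\alpha}\le Cn\delta^2 .
\]
The two lower bounds on $n\delta^2$ together prove \eqref{rate2}. \hfill$\Box$

\end{document}
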